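# Uniformly Monotone Operators: Power Type, Duality and the Three-Space Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study θ-monotone operators with $\theta(x,y)=\omega(\|x-y\|)/\|x-y\|>0$, that is, uniformly monotone operators, always assuming that the domain has nonempty interior. We construct a separable reflexive Banach space $X$ which carries no such operator, although $X^*$ carries one of power type, and so does a subspace $Y$ with $X/Y$ isomorphic to $\ell_2$. For every modulus $\omega_0$ we also construct a separable reflexive space which carries uniformly monotone operators, but only with moduli that are $o(\omega_0)$ at zero. Hence the duality, three-space and power type theorems for uniformly convex functions all fail for monotone operators.

*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 46B03, 46B20.

*Keywords.* θ-monotone operator, uniformly monotone operator, θ-convexity, superreflexivity, twisted sum.

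## 1. Introduction

The θ-monotone operators and θ-convex functions were introduced by László [11]. Their theory in Banach spaces, including relations between the two notions, was developed by Alimohammady, Alizadeh, Jahangir, Ramazannejad and Roohi [1]. By [1, Remark 2.5], θ cannot be bounded below by a positive constant on a segment of the domain, and that paper goes on to consider $\theta\le0$. The remark leaves room for positive bifunctions that tend to zero at the diagonal. This leads to a basic question: which Banach spaces carry a θ-monotone operator on a ball, with $\theta(x,y)=\omega(\|x-y\|)/\|x-y\|>0$, and which moduli $\omega$ are needed?

For θ-convex functions the answer is classical. A continuous uniformly convex function exists on a ball exactly when the space is superreflexive [5, 7]. The theory has four main features.

- (a) A bounded convex function on the unit ball that is uniformly convex at one fixed distance $\delta<1$ already forces superreflexivity (James [9]).
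- (b) The modulus can always be improved to a power (Pisier [14]).
- (c) The property passes from $X$ to $X^*$ and back (James [9]).
- (d) It passes from a subspace $Y$ and the quotient $X/Y$ to $X$ (Enflo, Lindenstrauss and Pisier [8]).

Recent results suggest a similar rigidity for operators. Borchard and Wachsmuth [4] showed that a strongly monotone Lipschitz operator on a ball forces the space to be isomorphic to a Hilbert space, just as a strongly convex function with Lipschitz derivative does. Also, uniform monotonicity is governed by inequalities for reversible Markov chains (Section 2). The related notion of nontrivial Markov type, due to Ball [3], is shown in the preprint [12] to be equivalent to superreflexivity.

We prove that the analogues of (a)–(d) for monotone operators are all false, even among separable reflexive spaces (Theorems 6.1 and 6.2). In particular, no single modulus, however small, serves for all the spaces that carry a uniformly monotone operator on a ball. To our knowledge these questions have not been answered before.

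Several known tools enter the proof. Our building blocks are vector-valued versions of the spaces of Pisier and Xu [15]. We use a driftless random walk by homeomorphisms of the line, of the kind studied in [6], and the homology covers of Arzhantseva, Guentner and Špakula [2]. We also use root-dependent orthonormal bases on trees, as in the work of Pytlik and Szwarc [16], and a logarithmic cut-off in the manner of Kalton and Peck [10]. The main new step is Theorem 5.3. It makes a slowly growing, almost harmonic map bounded by passing to an extension of the target space by a Hilbert space.

Section 2 gives criteria for the existence and nonexistence of uniformly monotone operators. The building blocks are studied in Section 3, and the almost harmonic maps are constructed in Section 4. Section 5 contains the extension, and Section 6 the main theorems.

## 2. Preliminaries

All spaces are real. The closed unit ball of $X$ is $B_X$, and Hilbert norms are written $|\cdot|$. Unless otherwise stated, $c$ and $C$ are positive absolute constants which may change from line to line. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$.

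**Definition 2.1.** A modulus $\omega$ is *admissible* for $X$ if there is an operator $T:X\multimap X^*$ with $\operatorname{int}D(T)\ne\emptyset$ and
$$\langle x^*-y^*,x-y\rangle\ge\omega(\|x-y\|)\qquad\forall\,(x,x^*),(y,y^*)\in\operatorname{gr}(T).$$

A *network* is a finite graph $(V,E)$ with weights $w_e\ge0$. Multiple edges are allowed, but loops are not. For $f:V\to X$ put
$$\Delta f(x)=\sum_{e=xy}w_e\,(f(y)-f(x)).$$
For every $T:V\to X^*$ we have
$$\sum_{e=xy}w_e\langle Tx-Ty,f(x)-f(y)\rangle=-\sum_{x\in V}\langle Tx,\Delta f(x)\rangle .\tag{1}$$
A *$(\delta,\varepsilon)$-web* in $X$ is a map $f:V\to B_X$, on a network of total weight $1$, such that $\|f(x)-f(y)\|\ge\delta$ on every edge and $\sum_x\|\Delta f(x)\|\le\varepsilon$.

**Lemma 2.2.** *If $\omega$ is admissible for $X$, then there are $r,b>0$ such that $\omega(r\delta)\le b\varepsilon$ whenever $X$ contains a $(\delta,\varepsilon)$-web.*

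*Proof.* By Rockafellar's theorem, a monotone operator is locally bounded in the interior of its domain (see [1, Corollary 4.17]). So $T$ is bounded on some ball $x_0+rB_X\subseteq D(T)$. Apply (1) to a selection of $x\mapsto T(x_0+rf(x))$. □

A *reversible chain* is a symmetric probability $\mu$ on $V\times V$, where $V$ is finite and the marginal $\pi$ is positive. Its transition matrix is $P(x,y)=\mu(x,y)/\pi(x)$. For $t\ge1$ let
$$R_t=(I+t(I-P))^{-1},\qquad \nabla f(x,y)=f(y)-f(x),\qquad S_t=\nabla R_t .$$
The operator $R_t$ is an average of powers of $P$, and $t(I-P)R_t=I-R_t$. Thus $S_t:L^p(\pi;X)\to L^p(\mu;X)$ has norm at most $2$ for all $X$ and $1\le p\le\infty$.

**Definition 2.3.** We denote by $\gamma_X(t)$ the supremum, over all reversible chains, of the norm of $S_t:L^2(\pi;X)\to L^2(\mu;X)$.

An isomorphism changes $\gamma_X$ by at most its distortion. For an $\ell_2$-sum, $\gamma$ is the supremum of the values for the summands. In a Hilbert space $H$, the function $f=R_tg$ satisfies $\|\nabla f\|_2^2=2t^{-1}\langle g-f,f\rangle$. Hence $\gamma_H(t)\le t^{-1/2}$.

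**Proposition 2.4.**

*(i) If $\gamma_X(t)\le\delta/16$, then there is a monotone map $T:B_X\to12tB_{X^*}$ such that $\langle Tx-Ty,x-y\rangle\ge\delta$ whenever $\|x-y\|\ge\delta$.*

*(ii) If $\gamma_X(t)\to0$, then $X$ has an admissible modulus. If $\gamma_X(t)=O(t^{-a})$ with $a>0$, then $s^{2+1/a}$ is admissible.*

*Proof.* (i): Consider a reversible chain and $f:V\to B_X$. From $f=R_tf+tR_t(I-P)f$ we get
$$\|\nabla f\|_1\le\gamma_X(t)+2t\|(I-P)f\|_1 .\tag{2}$$

Now let $f:V\to B_X$ be defined on a network, and let $E_\delta$ be the set of edges $xy$ with $\|f(x)-f(y)\|\ge\delta$. We claim that
$$\delta\,w(E_\delta)\le12t\,\eta,\qquad\text{where }\eta=\sum_x\|\Delta f(x)\|.\tag{3}$$
By homogeneity we may assume $w(E_\delta)=1/4$. Let $b(x)$ be the total weight of the edges of $E_\delta$ at $x$, and define the probability $\pi(x)=b(x)+1/(2|V|)$.

Let $(\xi_s)$ be the continuous-time chain, started from $\pi$, which leaves $x$ along $e$ at rate $w_e/\pi(x)$. It is stationary and reversible. Its generator satisfies $\mathcal Lf=\Delta f/\pi$, so $\|\mathcal Lf\|_1=\eta$. Apply (2) to $P=e^{\mathcal L}$, for which $\|(I-P)f\|_1\le\eta$. It follows that the martingale
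$$M_s=f(\xi_s)-f(\xi_0)-\int_0^s\mathcal Lf(\xi_u)\,du$$
satisfies $\mathbb E\|M_1\|\le\delta/16+3t\eta$.

Let $Z$ count the crossings of $E_\delta$ before time $1$. Then $\mathbb EZ=1/2$. These crossings occur at rate at most $1$, so the strong Markov property gives $\mathbb EZ\le2\,\mathbb P(Z\ge1)$. On $\{Z\ge1\}$ we have $\sup_{s\le1}\|M_s\|\ge\delta/2$. Doob's inequality now yields $\delta/8\le\delta/16+3t\eta$, which is (3).

Next let $V\subset B_X$ be finite, and let $f$ be the inclusion. By (1) and (3), every probability $w$ on the pairs of distinct points of $V$ satisfies
$$\max_{T:V\to12tB_{X^*}}\ \sum_{e=xy}w_e\big(\langle Tx-Ty,x-y\rangle-\delta\mathbf 1_{E_\delta}(e)\big)\ge0 .$$
By the minimax theorem, a single $T$ works for all $w$. This proves the assertion on $V$. Weak\* compactness and Tychonoff's theorem give it on $B_X$.

(ii): Apply (i) with $\delta=2^{-k}$, $k\ge0$, to obtain $t_k$ and $T_k$. Put $T=\sum_k2^{-k}T_k/(12t_k)$. Then $\langle Tx-Ty,x-y\rangle\ge4^{-k}/(12t_k)$ whenever $\|x-y\|\ge2^{-k}$. In the second case we can take $t_k=O(2^{k/a})$ and multiply $T$ by a constant. □

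**Remark 2.5.** The operator in (ii) is bounded. By the Debrunner–Flor theorem (see [13]), it extends to a bounded monotone map on $X$. Then $\sum_{n\geq1}2^{-n}T(x/n)$ is defined everywhere and is uniformly monotone on each bounded set.

**Proposition 2.6.** *Let $Z_0$ be a subspace of a Banach space $Z$, with $Z_0$ isomorphic to a Hilbert space. Then*
$$\gamma_Z(t)\le C\,\big(\gamma_{Z/Z_0}(t)+t^{-1}\big)^{1/2},$$
*where $C$ depends only on the distortion of the isomorphism.*

*Proof.* Put $\beta=\gamma_{Z/Z_0}(t)+1/t\le3$, and let $f=R_tg$ with $\|g\|_2\le1$. Choose $h:V\times V\to Z_0$ with $\|\nabla f-h\|_2\le2\beta$. Since $\|(I-P)f\|_2\le2/t$, the function $x\mapsto\sum_yP(x,y)h(x,y)$ has $L^2$ norm at most $4\beta$. After subtracting it from $h$, we may assume that it vanishes and that $\|\nabla f-h\|_2\le6\beta$.

Along the stationary chain, the vectors $h(\xi_{k-1},\xi_k)$ are then martingale differences in $Z_0$. By orthogonality and telescoping,
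$$\sqrt n\,\|h\|_2\le C\Big\|\sum_{k=1}^nh(\xi_{k-1},\xi_k)\Big\|_2\le C(2+6n\beta).$$
Take $n=\lceil1/\beta\rceil$. □

## 3. A family of sequence spaces

Let $H$ be a finite-dimensional Hilbert space, and let $Y_N(H)$ consist of the sequences $u=(u_0,\dots,u_N)$ in $H$ with $u_0=0$. For $I=(a,b]$ write $u(I)=u_b-u_a$. Define
$$D_n(u)^2=\max_{\mathcal I}\frac1n\sum_{I\in\mathcal I}|u(I)|^2,\qquad\|u\|^2=\sum_{k\ge0}2^{k/2}D_{2^k}(u)^2,$$
where $\mathcal I$ runs over the families of at most $n$ disjoint intervals. We write $Y_N=Y_N(\mathbb R)$.

Clearly $\|z\otimes y\|=|z|\,\|y\|$ for $z\in H$ and $y\in Y_N$. Moreover, for $a_j\ge0$ and $y_j\in Y_N$,
$$|u(I)|^2\le\sum_ja_j\,y_j(I)^2\ \text{ for all }I\quad\Longrightarrow\quad\|u\|^2\le\sum_ja_j\|y_j\|^2 .\tag{4}$$

We also use $\operatorname{Var}u=\sum_i|u_i-u_{i-1}|$ and the norms
$$J_n(u)=\max\Big\{\|u\|_\infty,\frac{\operatorname{Var}u}n\Big\},\qquad K_n(u)=\inf_{u=u'+u''}\Big(\|u'\|_\infty+\frac{\operatorname{Var}u''}n\Big).$$
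For powers of two $m$ and $n$, the definitions give
$$D_m\le2\min\{1,\sqrt{n/m}\}\,J_n,\qquad D_m\le\max\{1,\sqrt{n/m}\}\,D_n,\qquad D_n^2\le4\|\cdot\|_\infty K_n .\tag{5}$$
Use the first inequality with $n$ comparable to $\operatorname{Var}u/\|u\|_\infty$. This yields
$$\|u\|\le C\|u\|_\infty^{3/4}(\operatorname{Var}u)^{1/4}\le C\operatorname{Var}u .\tag{6}$$

**Lemma 3.1.** *For every reversible chain, every $g:V\to Y_N(H)$ and every $n$,*
$$\|K_n(S_tg)\|_2\le Ct^{-1/4}\|J_n(g)\|_2 .$$

*Proof.* Let $f=R_tg$ and $h=\nabla f$, and put
$$\Gamma(h)=\sum_i\big(|h_{i-1}|^2+|h_i|^2\big)\,|h_i-h_{i-1}|.$$
Fix $i$ and $j\in\{i-1,i\}$. Set $a=f_j$, $\nu_0=|g_i-g_{i-1}|$ and $\nu=R_t\nu_0$. Then $|h_i-h_{i-1}|\le\nu(x)+\nu(y)$ at $(x,y)$. By reversibility,
$$\begin{aligned}\mathbb E_\mu\,\nu(x)|a(y)-a(x)|^2&=\mathbb E_\pi\big[-|a|^2(I-P)\nu+2\nu\langle a,(I-P)a\rangle\big]\\&=t^{-1}\mathbb E_\pi\big[|a|^2(\nu-\nu_0)+2\nu\langle a,g_j-a\rangle\big]\\&\le t^{-1}\mathbb E_\pi\big[\nu|g_j|^2\big].\end{aligned}$$
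Sum over $i$ and $j$, and use the symmetry of $\mu$ and Hölder's inequality:
$$\mathbb E_\mu\Gamma(h)\le4t^{-1}\mathbb E_\pi\big[\|g\|_\infty^2\,R_t(\operatorname{Var}g)\big]\le4nt^{-1}\|J_n(g)\|_3^3 .$$

For $r>0$, let $h_i'$ be the nearest point to $h_i$ in $rB_H$, and let $h''=h-h'$. The map $h_i\mapsto h_i''$ is $1$-Lipschitz and vanishes on $rB_H$. Hence $\operatorname{Var}h''\le r^{-2}\Gamma(h)$. Optimizing in $r$ gives $K_n(h)\le2(\Gamma(h)/n)^{1/3}$.

Thus $S_t$ maps $L^3(J_n)$ to $L^3(K_n)$ with norm at most $Ct^{-1/3}$. Since $K_n\le J_n$, it maps $L^1(J_n)$ to $L^1(K_n)$ with norm at most $2$. The Marcinkiewicz interpolation theorem completes the proof. □

**Proposition 3.2.** *For $Y=Y_N(H)$, both $\gamma_Y(t)$ and $\gamma_{Y^*}(t)$ are at most $Ct^{-1/16}$, uniformly in $N$ and $H$.*

*Proof.* Let $S$ be either $S_t$ or its scalar adjoint $S_t^*$, acting on $Y$-valued functions. By duality it suffices to prove $\|S\|\le Ct^{-1/16}$ on $L^2(Y)$ in both cases. Note that $S$ has $L^2$ norm at most $2$ for any norm on the values.

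*Step 1.* We show that, for every power of two $n$,
$$\|D_n(Su)\|_2\le Ct^{-1/8}\|J_n(u)\|_2 .\tag{7}$$
For $S=S_t$, this follows from Lemma 3.1, the last inequality in (5) and the Cauchy–Schwarz inequality.

For $S=S_t^*$, use the bilinear form $B(h,u)=\sum_{i\ge1}\langle h_i,u_i-u_{i-1}\rangle$. Summation by parts gives $|B(h,u)|\le2nK_n(h)J_n(u)$. Put $v=S_t^*u$. For each $x$, choose a family of intervals attaining $D_n(v(x))$. Let $g(x)$ equal $v(x)(I)$ on each interval $I$ of this family, and $0$ elsewhere. Then $B(g,v)=nD_n(v)^2$ and $J_n(g)\le4\|v\|_\infty$. By Lemma 3.1,
$$\|D_n(v)\|_2^2=\frac1n\mathbb E_\mu B(S_tg,u)\le2\|K_n(S_tg)\|_2\|J_n(u)\|_2\le Ct^{-1/4}\|J_n(u)\|_2^2 .$$

*Step 2.* Every $u\in Y$ can be written as $u=\sum_{k\ge0}u^k$ with $J_{2^k}(u^k)\le3D_{2^k}(u)$.

Indeed, given $n$, let $i_0=0$, and let $i_{j+1}$ be the first $i>i_j$ with $|u_i-u_{i_j}|>D_n(u)$. This procedure makes fewer than $n$ steps. Let $v^{(n)}_i=u_{i_j}$, where $i_j$ is the last stopping index not exceeding $i$. Then
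$$\|u-v^{(n)}\|_\infty\le D_n(u),\qquad\operatorname{Var}v^{(n)}\le nD_n(u).$$
Also $v^{(1)}=0$ and $v^{(n)}\to u$. Take $u^k=v^{(2^{k+1})}-v^{(2^k)}$.

*Step 3.* Apply Step 2 pointwise to $u\in L^2(Y)$. Put $a_k=2^{k/4}\|D_{2^k}(u)\|_2$, so that $\sum a_k^2=\|u\|_2^2$. By (5) and (7),
$$2^{j/4}\|D_{2^j}(Su^k)\|_2\le Ca_k\min\big\{2^{-|j-k|/4},\ t^{-1/8}2^{|j-k|/4}\big\}.$$
The sum of these minima over $j-k\in\mathbb Z$ is at most $Ct^{-1/16}$. Young's convolution inequality gives the result. □

## 4. Almost harmonic maps of slow growth

From now on, $d$ denotes graph distance.

**Proposition 4.1.** *For every $\sigma\in(0,1)$ there are an integer $N$, a connected network $G=(V,E)$ of total weight $1$, and a map $F:V\to Y_N$ such that*

*(i) $\|F(x)-F(y)\|\ge c$ on every edge;*

*(ii) $\sum_x\|\Delta F(x)\|\le\sigma$;*

*(iii) $\|F(x)-F(y)\|\le1+\sigma d(x,y)$ for all $x,y\in V$.*

*Proof.* The norm of a sequence depends only on the ordered list of its nonzero jumps. It is therefore also defined for right-continuous step functions on $\mathbb R$ that have finitely many jumps and vanish near $-\infty$. The bound (6) holds for these functions.

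*Step 1: a model on the line.* Let $g_0$ be the increasing homeomorphism of $\mathbb R$ which commutes with translation by $3$ and satisfies
$$g_0(s)=2s\ \text{ on }[0,1],\qquad g_0(s)=(s+3)/2\ \text{ on }[1,3].$$
Put $g_i(s)=g_0(s-i)+i$ and $\mathcal G=\{g_i^{\pm1}:i=0,1,2\}$. Each $g\in\mathcal G$ moves points by at most $1$.

The function $g_0(s)+g_0^{-1}(s)-2s$ is $3$-periodic and affine between consecutive integers. Its values at $0,1,2$ are $0,\frac12,-\frac12$. Therefore
$$\sum_{g\in\mathcal G}(g(s)-s)=0\qquad\forall s\in\mathbb R.\tag{8}$$

Fix an integer $m\ge\max\{4,\sigma^{-4}\}$, and define
$$\Lambda_0=\{j/m:1\le j\le3m^2\},\qquad\Phi(s)=\tfrac1m\#\{b\in\Lambda_0:b\le s\}.$$
We claim that
$$\|\Phi\circ g-\Phi\|\ge cm^{1/4}\quad(g\in\mathcal G),\qquad\Big\|\sum_{g\in\mathcal G}(\Phi\circ g-\Phi)\Big\|\le C,\tag{9}$$
and that every word $g$ of length at most $r$ in $\mathcal G$ satisfies
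$$\|\Phi\circ g-\Phi\|\le C(m^{1/4}+r).\tag{10}$$

For $g\in\mathcal G$, the functions $\Phi\circ g-\Phi$ and $g-\mathrm{id}$ differ by at most $1/m$ on $[1,3m-1]$. The latter has increment $\pm1$ on at least $m-2$ disjoint subintervals. This gives the first estimate in (9).

The sum in (9) has variation at most $Cm$. By (8), it is bounded by $6/m$ on $[1,3m-1)$, and its remaining part has variation at most $C$. Applying (6) to the two parts gives the second estimate.

For (10), let $l$ be an integer nearest to $g(0)$, so that $|l|\le r$. Since $g$ is increasing and commutes with translation by $3$, we have $|g(s)-s-l|\le4$. Thus $\Phi\circ g-\Phi(\cdot+l)$ is bounded by $5$ and has variation at most $6m$. The function $\Phi(\cdot+l)-\Phi$ has variation at most $2r$. Now use (6).

*Step 2: a finite model.* Let $\Lambda_r$ be the finite set of images of $\Lambda_0$ under words of length at most $r$. Let $V$ and $V^+$ be the sets of strictly increasing maps from $\Lambda_m$ and $\Lambda_{m+1}$, respectively, into $\{1,\dots,N\}$. If $\kappa\in V^+$ has law $\nu$, denote by $\bar\nu$ and $\nu_i$ the laws of $\kappa|_{\Lambda_m}$ and $\kappa\circ g_i|_{\Lambda_m}$. For large $N$ we can choose $\nu$ with
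$$\sum_{i=0}^2\|\nu_i-\bar\nu\|_{\ell_1}\le1/m .\tag{11}$$

Indeed, by the minimax theorem it suffices to find, for any $\varphi_0,\varphi_1,\varphi_2:V\to[-1,1]$, a map $\kappa$ such that
$$\sum_i\big(\varphi_i(\kappa\circ g_i|_{\Lambda_m})-\varphi_i(\kappa|_{\Lambda_m})\big)\le1/m.$$
Identify the elements of $V$ with their ranges, and colour them by the values of the $\varphi_i$ to precision $1/(3m)$. If $N$ is large in terms of $m$, Ramsey's theorem gives a homogeneous set of size $|\Lambda_{m+1}|$. Take it as the range of $\kappa$.

For each $\kappa\in V^+$ and each $i$, join $x=\kappa|_{\Lambda_m}$ to $y=\kappa\circ g_i|_{\Lambda_m}$ by an edge of weight $\nu(\kappa)/3$. On $\Lambda_{m-1}$ we have $y=x\circ g_i$ and $x=y\circ g_i^{-1}$. Define
$$\widetilde F(x)_j=\tfrac1m\#\{b\in\Lambda_0:x(b)\le j\},\qquad0\le j\le N.$$
This formula also defines $\widetilde F(x\circ g)$ for words $g$ of length at most $m$. For fixed $x$, any linear combination of these sequences has the same norm as the corresponding combination of the functions $\Phi\circ g^{-1}$, because $x$ is increasing.

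By (9), the increments of $\widetilde F$ along edges have norm at least $cm^{1/4}$. In particular there are no loops. Next,
$$\Delta\widetilde F(x)=\frac13\sum_{i=0}^2\Big[\bar\nu(x)\big(\widetilde F(x\circ g_i)-\widetilde F(x)\big)+\nu_i(x)\big(\widetilde F(x\circ g_i^{-1})-\widetilde F(x)\big)\Big].$$
So (9)–(11) give $\sum_x\|\Delta\widetilde F(x)\|\le C$.

If $r=d(x,y)\le m$, then $y=x\circ g$ on $\Lambda_0$ for a word $g$ of length $r$. Hence $\|\widetilde F(x)-\widetilde F(y)\|\le C(m^{1/4}+r)$ by (10). For $r>m$ the same bound holds, since $\|\widetilde F\|\le Cm$ by (6).

Thus $F=\widetilde F/(Cm^{1/4})$ satisfies (i)–(iii) for a suitable $C$. Finally, some connected component of positive weight still satisfies (ii) after its weight is normalized to $1$. We restrict to that component. □

## 5. Extensions by a Hilbert space

Fix $\sigma\in(0,1/2)$, and take $G$, $F$ and $N$ from Proposition 4.1. Put
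$$\rho=1-\sigma,\qquad\tau=\sqrt{1-\rho^2},\qquad M=1+\max_x\|F(x)\|,\qquad s_0=e^{-M/\tau},\qquad\eta=s_0/M^2 .$$
Note that $\sigma\le\tau^2\le2\sigma$. Choose an increasing function $L:\mathbb N\to\mathbb N$ such that
$$16nM^2\tau^{-3}\rho^{L(n)/2-2}\le1 .\tag{12}$$
Let $n_0$ be obtained from $1$ by applying the map $n\mapsto n+L(n)+2$ exactly $3\lceil\eta^{-2}\rceil$ times. Finally, put $\ell=4(n_0+L(n_0))$. All these numbers are fixed before the following cover is chosen. Its construction comes from [2].

**Lemma 5.1.** *There are a finite connected cover $\widetilde G$ of $G$ of girth greater than $2\ell$, and unit vectors $(z_x)_{x\in\widetilde G}$ in a finite-dimensional Hilbert space $H$, such that*
$$\langle z_x,z_y\rangle=\rho^{d(x,y)}\ \text{ if }d(x,y)\le\ell,\qquad0\le\langle z_x,z_y\rangle\le\rho^\ell\ \text{ otherwise.}$$

*Proof.* Since free groups are residually finite, $G$ has a finite cover $(V',E')$ of girth greater than $2\ell$. On $V'\times\mathbb Z_2^{E'}$, join $(v,\xi)$ to $(v',\xi+\mathbf 1_e)$ for each edge $e=vv'$. Let $\widetilde G$ be a connected component of this graph.

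Let $d'$ be the Hamming distance between second coordinates, so that $d'\le d$. Suppose $d'(x,y)\le\ell$. The edges at which $x$ and $y$ differ then form a forest. Its boundary modulo $2$ is the sum of the first coordinates of $x$ and $y$. So this forest is empty or is a single path, and it lifts to a path from $x$ to $y$. Hence $d(x,y)=d'(x,y)$.

Take unit vectors $v_0,v_1\in\mathbb R^2$ with inner product $\rho$, and put $z_{(v,\xi)}=\bigotimes_{e\in E'}v_{\xi_e}$. Then $\langle z_x,z_y\rangle=\rho^{d'(x,y)}$. □

Lift $F$ and the weights to $\widetilde G$, and normalize the total weight. Properties (i)–(iii) of Proposition 4.1 and the value of $M$ are preserved. We work on $\widetilde G$ for the rest of this section.

An *atom at $x$* is either $z_x$ or a vector $(z_x-\rho z_{x'})/\tau$, where $x'$ is a neighbour of $x$. Atoms are unit vectors. If $e$ and $e'$ are atoms at $x$ and $y$, then
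$$|\langle e,e'\rangle|\le4\tau^{-2}\rho^{\min\{d(x,y),\ell\}-2}.\tag{13}$$

A *sparse forest* is an acyclic subgraph $A$ with $|A|\le n_0$ vertices and a root in each component, such that distinct components are at distance greater than $L(|A|)$. For $x\in A$ define
$$(e_x^A,\,p_x^A)=\begin{cases}(z_x,\ 1/\tau)&\text{if $x$ is a root},\\ \big((z_x-\rho z_{x'})/\tau,\ 1\big)&\text{if $x$ has parent }x'.\end{cases}$$
The vectors $e_x^A$ span $H_A=\operatorname{span}\{z_x:x\in A\}$.

**Lemma 5.2.** *Let $A$ and $B$ be sparse forests.*

*(i) For all scalars $\alpha_x$, we have $\frac12\sum\alpha_x^2\le|\sum\alpha_xe_x^A|^2\le2\sum\alpha_x^2$.*

*(ii) Put $k(x,y)=|\langle e_x^A,e_y^B\rangle|\,(1+\|F(x)-F(y)\|^2)$. Then $\sum_{y\in B}k(x,y)\,p_y^B\le Cp_x^A$ for every $x\in A$.*

*Proof.* Every ball of radius $n_0+L(n_0)$ is an isometrically embedded tree, on which $\langle z_v,z_w\rangle=\rho^{d(v,w)}$. Inside such a ball, if $y\in B$ has parent $y'$, then
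$$\langle z_v,e_y^B\rangle=\begin{cases}\tau\rho^{d(v,y)}&\text{if $v$ is on the $y$-side of the edge }yy',\\0&\text{otherwise.}\end{cases}\tag{14}$$

(i): Of two distinct vertices in the same component of $A$, one is not an ancestor of the other. So their atoms are orthogonal by (14). By (12) and (13), the remaining off-diagonal entries in each row of the Gram matrix have absolute sum at most $1/4$.

(ii): At most one component $B_0$ of $B$ comes within distance $L(|B|)/2$ of $x$. By (12) and (13), the other components contribute at most $1$. If $B_0$ exists, it lies in the ball of radius $n_0+L(n_0)$ about $x$, so (14) applies.

Put $q_j=\rho^j(1+(1+\sigma j)^2)$. Then $\sup_jq_j\le C$ and $\sum_jq_j\le C/\sigma\le C/\tau^2$. By Proposition 4.1(iii),
$$\rho^{d(x,y)}\big(1+\|F(x)-F(y)\|^2\big)\le q_{d(x,y)}.$$
Call a non-root $y\in B_0$ *relevant* if $x$ is on the $y$-side of $yy'$. The relevant vertices lie on the geodesic from the root of $B_0$ to $x$, so their distances from $x$ are distinct.

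Suppose that $x$ is a root of $A$. The root of $B_0$ contributes at most $C/\tau$. By (14), the only other contributions come from relevant vertices, and they add up to at most $\tau\sum_jq_j\le C/\tau$.

Suppose that $x$ has parent $x'$. By (14) applied to $e_x^A$, the root of $B_0$ contributes at most $C$. At most one $y$ satisfies $\{y,y'\}=\{x,x'\}$, and it also contributes at most $C$. For any other non-root $y\in B_0$, the vertices $x$ and $x'$ lie on the same side of $yy'$. The inner product therefore vanishes unless $y$ is relevant, and in that case
$$|\langle e_x^A,e_y^B\rangle|=\big|\rho^{d(x,y)}-\rho^{d(x',y)+1}\big|\le\tau^2\rho^{d(x,y)} .$$
These terms add up to at most $\tau^2\sum_jq_j\le C$. □

**Theorem 5.3.** *There are absolute constants $c_0,C_0>0$ such that, for all sufficiently small $\sigma$, the space $X_\sigma=Y_N(H)\times H$ has a norm with the following properties.*

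*(i) The map $Q(u,z)=z$ satisfies $\|Q\|\le2$ and $Q(3B_{X_\sigma})\supseteq B_H$.*

*(ii) $C_0^{-1}\|u\|\le\|(u,0)\|\le\|u\|$ for every $u\in Y_N(H)$.*

*(iii) $X_\sigma$ contains a $(c_0,5\tau)$-web.*

*Proof.* Let $\lambda(s)=\max\{0,1+(\tau/M)\log s\}$ for $0<s\le1$, and let $\lambda(0)=0$. Then $\lambda(1)=1$ and $\lambda=0$ on $[0,s_0]$. For $a,b\in(0,1]$,
$$\|\lambda(a)F(x)-\lambda(b)F(y)\|\le\|F(x)-F(y)\|+\tau|\log(a/b)|.\tag{15}$$
Call $r\in B_H$ *residual* if $|\langle r,e\rangle|\le\eta$ for every atom $e$. Let $\mathcal B$ be the convex hull of the following vectors:

1. $(u,0)$, where $\|u\|\le1$;
2. $\big(\sum_{x\in A}\alpha_x\lambda(|\alpha_x|)\,e_x^A\otimes F(x),\ \sum_{x\in A}\alpha_xe_x^A\big)$, where $A$ is a sparse forest and $\sum\alpha_x^2\le1$;
3. $(0,r)$, where $r$ is residual.

This set is compact and symmetric. It will be the unit ball of $X_\sigma$.

(i): Lemma 5.2(i) gives $Q(\mathcal B)\subseteq2B_H$. Let $z\in B_H$, and write $P_A$ for the orthogonal projection onto $H_A$.

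Start with $A=\emptyset$. If $z-P_Az$ is not residual, choose an atom witnessing this, and add its one or two vertices to $A$. Then, as long as two components are within distance $L(|A|)$, join a closest pair of components by a shortest path. The graph remains a forest, and each joining lowers the number of components.

Each such round increases $|P_Az|^2$ by more than $\eta^2$. Hence there are at most $\eta^{-2}$ rounds and $2\eta^{-2}$ joinings in all, and $|A|$ never exceeds $n_0$. Choose roots in the final forest. It is then sparse, and
$$z=\sum_x\alpha_xe_x^A+r,$$
where $r$ is residual and $\sum\alpha_x^2\le2$ by Lemma 5.2(i). Thus $z\in Q(3\mathcal B)$. Together with the vectors of type 1, this also shows that $\mathcal B$ is absorbing. So $\mathcal B$ defines a norm.

(ii): The right-hand inequality is clear. Suppose that $(u,0)=\sum_jt_jb_j$ is a convex combination of vectors of types 1–3. Those of type 1 contribute a sequence of norm at most $1$.

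Write the remaining contribution as $u'=\sum_iv_i\otimes y_i$. Here a vector $b_j$ of type 2 supplies the pairs
$$(v_i,y_i)=\big(t_j\alpha_xe_x^A,\ \lambda(|\alpha_x|)F(x)\big),\qquad\alpha_x\ne0,$$
and a vector of type 3 supplies the pair $(t_jr,0)$. Since $\sum_iv_i=0$, every interval $I$ satisfies
$$|u'(I)|^2=-\frac12\sum_{i,i'}\langle v_i,v_{i'}\rangle\big(y_i(I)-y_{i'}(I)\big)^2 .$$
By (4),
$$\|u'\|^2\le\frac12\sum_{i,i'}|\langle v_i,v_{i'}\rangle|\,\|y_i-y_{i'}\|^2 .\tag{16}$$
It suffices to show that each pair $b_j,b_{j'}$ contributes at most $Ct_jt_{j'}$ to this sum. We omit the factor $t_jt_{j'}$ below.

Two vectors of type 3 contribute $0$. A vector of type 2 and a vector of type 3 contribute at most
$$\eta M^2\sum_{|\alpha_x|>s_0}|\alpha_x|\le\eta M^2/s_0=1 .$$

Now take two vectors of type 2, given by $(A,\alpha)$ and $(B,\beta)$. By (15) and the elementary inequality $ab\log^2(a/b)\le(a-b)^2\le a^2+b^2$, they contribute at most
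$$2\sum_{x,y}k(x,y)|\alpha_x\beta_y|+2\tau^2\sum_{x,y}k(x,y)(\alpha_x^2+\beta_y^2).$$
In the first sum use
$$2|\alpha_x\beta_y|\le\alpha_x^2\,p_y^B/p_x^A+\beta_y^2\,p_x^A/p_y^B.$$
Lemma 5.2(ii), applied in both orders, then bounds this sum by $C$. The same lemma bounds the row and column sums of $k$ by $C/\tau$. So the second term is at most $C\tau$. This proves (ii).

(iii): Define $f(x)=(z_x\otimes F(x),z_x)$. This is a vector of type 2 for a one-vertex forest, so $\|f(x)\|\le1$.

For an edge $xy$, let $e=(z_y-\rho z_x)/\tau$. The vector $(e\otimes F(y),e)$ is also of type 2: take the forest consisting of this edge, rooted at $x$. Since $z_y=\rho z_x+\tau e$,
$$f(y)-f(x)=\rho\,\big(z_x\otimes(F(y)-F(x)),0\big)+\tau\,(e\otimes F(y),e)-\sigma f(x).$$
The last two terms together have norm at most $2\tau$. By (ii) and Proposition 4.1,
$$\|f(y)-f(x)\|\ge\frac{c}{2C_0}-2\tau,\qquad\sum_x\|\Delta f(x)\|\le\sigma+4\tau\le5\tau .$$
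Take $c_0=c/(4C_0)$ and $\sigma$ sufficiently small. □

## 6. Duality, the three-space problem and power type

**Theorem 6.1.** *There are a separable reflexive Banach space $X$ and a closed subspace $Y$ with the following properties.*

*(i) $X$ has no admissible modulus. That is, no operator $T:X\multimap X^*$ with $\operatorname{int}D(T)\ne\emptyset$ is uniformly monotone.*

*(ii) The modulus $s^{18}$ is admissible for $Y$, and $X/Y$ is isomorphic to $\ell_2$.*

*(iii) The modulus $s^{34}$ is admissible for $X^*$.*

*(iv) For every $\delta>0$ there are an equivalent norm on $X$ and a bounded monotone map $T$ on its unit ball such that $\langle Tx-Ty,x-y\rangle\ge\delta$ whenever $x$ and $y$ are at distance at least $\delta$ in this norm.*

*Proof.* For each $n$, let $X_n$ be a space from Theorem 5.3 with $5\tau\le1/n$, and let $Q_n:X_n\to H_n$ be the associated map. Put
$$X=\Big(\bigoplus_nX_n\Big)_{\ell_2},\qquad Q=\bigoplus_nQ_n,\qquad Y=\ker Q .$$
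The summands are finite-dimensional, so $X$ is separable and reflexive.

(i): The space $X$ contains a $(c_0,1/n)$-web for every $n$. Apply Lemma 2.2.

(ii): By Theorem 5.3(i), $\|Q\|\le2$ and $Q(3B_X)$ contains the unit ball of $(\bigoplus H_n)_{\ell_2}$. Thus $X/Y\cong\ell_2$. Theorem 5.3(ii) and Proposition 3.2 show that $\gamma_Y(t)$ and $\gamma_{Y^*}(t)$ are at most $Ct^{-1/16}$. Now use Proposition 2.4(ii).

(iii): The subspace $Y^\perp\subset X^*$ is isomorphic to $\ell_2$, and $X^*/Y^\perp=Y^*$. Proposition 2.6 gives $\gamma_{X^*}(t)\le Ct^{-1/32}$. Again Proposition 2.4(ii) applies.

(iv): For $j\ge1$, let $X^{(j)}$ be $X$ with the norm $\|x\|_{(j)}=\|x\|+j|Qx|$. Let $g$ have norm at most $1$ in $L^2(\pi;X^{(j)})$. Write $g=g'+g''$, where $g'$ takes values in $Y$ and $\|g''\|\le3|Qg|$ pointwise. In $L^2(\pi;X)$ we then have $\|g''\|_2\le3/j$ and $\|g'\|_2\le4$. Estimating $S_tg'$, $S_tg''$ and $jS_tQg$ separately, we obtain
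$$\gamma_{X^{(j)}}(t)\le4\gamma_Y(t)+\frac6j+t^{-1/2}\le Ct^{-1/16}+\frac6j .\tag{17}$$
Choose $j$ and $t$ large, and apply Proposition 2.4(i). □

The exponents $18$ and $34$ have not been optimized. Since $X$ is reflexive, the existence of an admissible modulus passes neither from a space to its dual nor from the dual to the space.

**Theorem 6.2.** *For every modulus $\omega_0$ there is a separable reflexive Banach space $Z$ which has an admissible modulus, but for which every admissible modulus $\omega$ satisfies*
$$\lim_{s\downarrow0}\frac{\omega(s)}{\omega_0(s)}=0 .$$
*In particular, for $\omega_0(s)=e^{-1/s}$, the space $Z$ carries a uniformly monotone operator on its unit ball, but none of power type on any ball.*

*Proof.* Choose integers $n_j\ge j/\omega_0(j^{-2})$. Let $Z_j$ be $X_{n_j}$, regarded as a subspace of $X^{(j)}$, and put $Z=(\bigoplus_jZ_j)_{\ell_2}$.

Each $Z_j$ is finite-dimensional, hence isomorphic to a Hilbert space. So $\gamma_{Z_j}(t)\to0$ for each fixed $j$. Together with (17), this gives
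$$\gamma_Z(t)=\sup_j\gamma_{Z_j}(t)\longrightarrow0.$$
By Proposition 2.4(ii), $Z$ has an admissible modulus, and the operator constructed there is defined on $B_Z$.

We have $\|x\|\le\|x\|_{(j)}\le3j\|x\|$. Dividing the web in $X_{n_j}$ by $3j$ therefore gives a $(c_0/(3j),1/n_j)$-web in $Z$. If $\omega$ is admissible for $Z$, Lemma 2.2 provides $r,b>0$ such that
$$\omega\Big(\frac{rc_0}{3j}\Big)\le\frac b{n_j}\le\frac bj\,\omega_0(j^{-2})\qquad\forall j\ge1 .$$
For small $s>0$, take $j=\lfloor rc_0/(3s)\rfloor$. Then $j^{-2}\le s\le rc_0/(3j)$, so $\omega(s)\le(b/j)\,\omega_0(s)$. Since $j\to\infty$ as $s\downarrow0$, the proof is complete. □

**Remark 6.3.** By the classical results (b)–(d) in the Introduction, neither $X^*$ nor $Y$ is superreflexive, and neither is $Z$ when $\omega_0(s)=e^{-1/s}$. So these spaces carry uniformly monotone operators on their unit balls, while by [5] they carry no continuous uniformly convex function on any ball.

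## References

[1] M. Alimohammady, M. H. Alizadeh, A. Jahangir, M. Ramazannejad and M. Roohi, *θ-monotone operators and bifunctions*, Filomat **36** (2022), 1819–1836.

[2] G. Arzhantseva, E. Guentner and J. Špakula, *Coarse non-amenability and coarse embeddings*, Geom. Funct. Anal. **22** (2012), 22–36.

[3] K. Ball, *Markov chains, Riesz transforms and Lipschitz maps*, Geom. Funct. Anal. **2** (1992), 137–172.

[4] N. Borchard and G. Wachsmuth, *Characterization of Hilbertizable spaces via convex functions*, arXiv:2506.04686 (2025).

[5] J. Borwein, A. J. Guirao, P. Hájek and J. Vanderwerff, *Uniformly convex functions on Banach spaces*, Proc. Amer. Math. Soc. **137** (2009), 1081–1091.

[6] B. Deroin, V. Kleptsyn, A. Navas and K. Parwani, *Symmetric random walks on* $\mathrm{Homeo}^+(\mathbb R)$, Ann. Probab. **41** (2013), 2066–2089.

[7] P. Enflo, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math. **13** (1972), 281–288.

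[8] P. Enflo, J. Lindenstrauss and G. Pisier, *On the "three space problem"*, Math. Scand. **36** (1975), 199–210.

[9] R. C. James, *Some self-dual properties of normed linear spaces*, Ann. of Math. Studies **69**, Princeton Univ. Press (1972), 159–175.

[10] N. J. Kalton and N. T. Peck, *Twisted sums of sequence spaces and the three space problem*, Trans. Amer. Math. Soc. **255** (1979), 1–30.

[11] S. László, *θ-monotone operators and θ-convex functions*, Taiwanese J. Math. **16** (2012), 733–759.

[12] OpenAI, *Nontrivial Markov type forces superreflexivity*, preprint, github.com/openai/math (2026).

[13] R. R. Phelps, *Lectures on maximal monotone operators*, Extracta Math. **12** (1997), 193–230.

[14] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), 326–350.

[15] G. Pisier and Q. Xu, *Random series in the real interpolation spaces between the spaces* $v_p$, Lecture Notes in Math. **1267**, Springer (1987), 185–209.

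[16] T. Pytlik and R. Szwarc, *An analytic family of uniformly bounded representations of free groups*, Acta Math. **157** (1986), 287–309.
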